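\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newenvironment{definition}[1][Definition]{\medskip\noindent\textbf{#1.} }{\medskip}
\renewcommand{\emptyset}{\varnothing}

\begin{document}
\title{The Limits of Greedy Recovery in the Random Utility Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Complete choice data on $n$ alternatives can have many random utility representations. Turansick (2022) proposes to recover them by subtracting paths from a flow diagram in every possible sequence, and asks whether this finds every extreme representation. We determine how much the procedure can miss. It succeeds for all rationalizable data exactly when $n\leq 4$. For $n\geq 3$, it attains at least $1/(n-2)$ of the sharp upper bound on any non-negative linear counterfactual. Our main result is that this guarantee is asymptotically exact. There are data and an event whose probability is one under some representation and at most $(1+o(1))/n$ under every representation the procedure returns. The obstruction is the indivisibility of agents. When choice probabilities are multiples of $1/M$, restricting attention to populations of $jM$ equally weighted agents costs a factor of order $n^{1/j}$ in the worst case.
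\end{abstract}

\maketitle

\section{Introduction}

An analyst who uses the random utility model of \citet{bm} hopes to learn a distribution of preferences from choice frequencies. Even when every menu is observed, several distributions may explain the data \citep{fishburn}. These distributions disagree about quantities such as the share of agents who would make a given combination of choices. The usual response is to report the range of the quantity over all representations. For a linear quantity, the ends of this range are attained at extreme points of the set of representations.

\citet{turansick} characterizes when the representation is unique. His proof builds representations by a greedy procedure: go through the preferences in some sequence and give each one as much weight as the data still allow. Every output is an extreme point. The outputs are also rich enough to decide whether the representation is unique and which preferences can receive positive weight. He therefore proposes running the procedure in every possible sequence, and leaves open whether this produces every extreme point.

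We ask how far this method can be pushed. Our first result locates the point at which it stops being exact. With at most four alternatives, every extreme representation is greedy. With five this fails, and from there on the share of extreme representations that are greedy can be doubly exponentially small in the number $n$ of alternatives.

Missing extreme points would matter little if the greedy ones gave nearly correct bounds. Our second result is a guarantee in this direction. For $n\geq 3$ and any non-negative linear counterfactual, one run of the procedure attains at least $1/(n-2)$ of the sharp upper bound. The argument is elementary, and one might expect to do much better by searching over all $(n!)!$ runs.

Our third and main result shows that, in the worst case, this search does not even improve the leading constant. We construct data and a set of preferences such that, according to one extreme representation, everybody has a preference in the set. According to every greedy representation, at most a share $(1+o(1))/n$ does.

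The lower bound uses only one feature of the procedure: if the data could have come from $M$ equally weighted agents, then it returns a population of $M$ such agents. The result is thus also about the value of knowing the size of a population. Our last result pursues this point. If choice probabilities are multiples of $1/M$ and we allow populations of $jM$ agents, the worst-case loss is a factor $n^{1/j}$, up to absolute constants.

After discussing related work, we set up the model and give a five-alternative example in Section 2. Section 3 states the results and explains the constructions. Section 4 concludes, and the appendix contains the proofs.

\subsection{Related Literature}
We rely on the description of representations in \citet{falmagne} and its network formulation in \citet{fiorini}. \citet{ds} use the same network to study adjacency in the polytope of rationalizable data. Our object is instead the polytope of representations of one data set. Linear programming bounds on counterfactuals are developed by \citet{manski} and \citet{ks}.

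The closest work after \citet{turansick} is \citet{chambers} and \citet{caradonna}. The former give a sufficient condition for a set of preferences to be identified, edge decomposability, and an example showing that it is not necessary. The latter characterize identifying support restrictions and the extreme points of the set of representations. A greedy representation has an edge decomposable support, and a distribution on an identified set of preferences is extreme. The example of \citet{chambers} therefore already implies that some extreme representations are not greedy, and we do not claim that fact as new. Our contribution is the threshold at which the failure begins and, above all, its worst-case size. We know of no earlier lower bound on the loss that grows with $n$.

Several of our tools come from combinatorics. The five-alternative example uses a cycle of pairwise marginals with no joint distribution, an idea going back to \citet{vorobev}. The proof of Theorem 2 adapts the standard analysis of greedy packing \citep{kh}. The first part of Theorem 4 is an application of randomized rounding with alterations \citep{rt,bkns}. It is classical that pairwise intersecting families, such as projective planes, separate integral from fractional packings \citep{furedi}. The difficulty in Theorem 3 is to realize such a family by linear orders while wasting only $o(n)$ alternatives. One step, Claim 4, adapts a vector space construction from design theory due to \citet{wilson}.

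\section{The Random Utility Model and Greedy Representations}

Let $X$ be a set of $n$ alternatives and let $\Pi$ be the set of linear orders on $X$. We write an order as a list, best alternative first. A system of choice probabilities $P$ specifies a distribution $P_A$ on each non-empty $A\subseteq X$. A distribution $\nu$ on $\Pi$ is a \textbf{representation} of $P$ if $P_A(x)$ always equals the $\nu$-probability that $x$ is the best element of $A$. We call $P$ rationalizable if it has a representation. The representations of $P$ form a polytope, and we call its vertices \textbf{extreme representations}.

The probability flow diagram has a node for each subset of $X$ and, for each $x\in A\subseteq X$, an edge $(x,A)$ from $A$ to $A\setminus\{x\}$. The \textbf{level} of this edge is $n-|A|+1$. Its weight is the Block-Marschak polynomial
$$q(x,A)=\sum_{A\subseteq A'\subseteq X}(-1)^{|A'\setminus A|}P_{A'}(x).$$
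An order \textbf{uses} $(x,A)$ if it lists the elements of $X\setminus A$ first, in any way, and lists $x$ next. Each order uses one edge of each level, and this identifies orders with paths from $X$ to $\emptyset$. By \citet{falmagne}, $\nu$ represents $P$ if and only if
\begin{equation}\label{eq:fal}
\nu(\{\pi : \pi \text{ uses } e\})=q(e)\quad\text{for every edge } e.
\end{equation}
In particular, if $P$ is rationalizable then $q$ is a \textbf{flow}: it is non-negative, and inflow equals outflow at all nodes other than $X$ and $\emptyset$.

\begin{definition}
Fix a rationalizable $P$ and an enumeration of $\Pi$. Give each edge $e$ the residual $q(e)$. For each order $\pi$ in turn, let $g(\pi)$ be the smallest residual among the edges it uses, and subtract $g(\pi)$ from the residual of each of these edges. We call any $g$ obtained in this way a \textbf{greedy representation}.
\end{definition}

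This is the procedure in Section 4 of \citet{turansick}. As he observes, $g$ is the lexicographically largest representation for the chosen enumeration, and so it is extreme.

\begin{definition}
We say that $P$ \textbf{has denominator} $M$ if all choice probabilities are integer multiples of $1/M$. An \textbf{$N$-agent representation} is a representation whose weights are all integer multiples of $1/N$.
\end{definition}

By M\"obius inversion, $P$ has denominator $M$ if and only if every $q(e)$ is a multiple of $1/M$. The procedure only takes minima and differences. So if $P$ has denominator $M$, every greedy representation is an $M$-agent representation. The following example exploits this.

\begin{example}
Let $X=\{a,b,1,2,3\}$. For distinct $i,j\in\{1,2,3\}$ and $s,t\in\{0,1\}$, let $\pi(i,j,s,t)$ be the order with $\{a,i\}$ in the top two positions and $\{j,b\}$ in the bottom two, in which $a$ is first if and only if $s=0$, and $b$ is last if and only if $t=0$. Let $P$ be induced by the uniform distribution on these $24$ orders.

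Choose six numbers $c_{ij}\in\{0,1\}$ with an odd sum. Let $\nu_c$ put weight $1/12$ on each $\pi(i,j,s,t)$ with $s+t\equiv c_{ij}\pmod 2$. Then $\nu_c$ is an extreme representation of $P$. It is not greedy, because $P$ has denominator $6$.
\end{example}

We verify these statements in the proof of Theorem 1. The six pairs $(i,j)$ form a cycle in which neighbors share either $i$ or $j$. A perturbation of $\nu_c$ must travel around this cycle, and the parity condition makes it come back with the wrong sign.

\section{What Greedy Representations Miss}

We begin with exact recovery.

\begin{theorem}
If $n\leq 4$, every extreme representation of every rationalizable $P$ is greedy. If $n\geq 5$, there is a rationalizable $P$ for which the share of extreme representations that are greedy is at most $(2/3)^{2^{n-5}}$.
\end{theorem}

With four alternatives, the polytope of representations is a product of sets of two-by-two tables with fixed margins. For the second statement we place $2^{n-5}$ independent copies of Example 1 in one diagram.

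We now turn from counting extreme points to the bounds they deliver.

\begin{definition}
A \textbf{counterfactual} is a function $w:\Pi\to[0,\infty)$. Its value under $\nu$ is $w\cdot\nu=\sum_\pi w(\pi)\nu(\pi)$. Its \textbf{sharp upper bound} $V(P,w)$ is its largest value over all representations of $P$.
\end{definition}

The leading case is the indicator of an event $E\subseteq\Pi$, whose value is $\nu(E)$.

\begin{theorem}
Let $n\geq 3$ and let $P$ be rationalizable. For every counterfactual $w$, some greedy representation $g$ satisfies $w\cdot g\geq V(P,w)/(n-2)$. Consequently, for every representation $\nu$ there is a mixture $\mu$ of greedy representations with $\mu(\pi)\geq\nu(\pi)/(n-2)$ for all $\pi$.
\end{theorem}

It suffices to enumerate the orders by decreasing $w$. Weight given to one order uses up capacity on $n-2$ relevant edges, and so it displaces at most $n-2$ times as much weight elsewhere. Our main result says that there are data for which nearly all of this displacement occurs, whatever the enumeration.

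\begin{theorem}
For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, there are an integer $M\geq(1-\varepsilon)n$, a rationalizable $P$ on $n$ alternatives with denominator $M$, and an event $E\subseteq\Pi$ with the following properties.
\begin{enumerate}
\item Some extreme representation of $P$ gives $E$ probability one.
\item Every $M$-agent representation of $P$, and hence every greedy representation, gives $E$ probability at most $1/M$.
\end{enumerate}
\end{theorem}

Let $\gamma(n)$ be the supremum, over rationalizable $P$ and counterfactuals $w$ with $V(P,w)>0$, of the ratio of $V(P,w)$ to the best greedy value. Theorems 2 and 3 give
$$(1-o(1))\,n\leq\gamma(n)\leq n-2 .$$
They also have a geometric reading. Every representation is within total variation distance $1-1/(n-2)$ of the convex hull of the greedy representations, and the distance can be as large as $1-(1+o(1))/n$.

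To prove Theorem 3, we build a population of $kM$ agents in which the number of users of every edge is a multiple of $k$. Its choices then have denominator $M$. We also arrange that any two agents share an edge with exactly $k$ users. In an $M$-agent representation such an edge has only one user. So at most one of the $M$ agents can hold a preference from the original population.

Each agent must share such an edge with $kM-1$ others, and can do so with only $k-1$ of them per level. To get by with $n\approx M$ alternatives, an agent must therefore have almost entirely new companions at almost every level. This is hard to arrange with linear orders, since two agents share an edge only when they have listed exactly the same set so far.

We proceed in three steps. First, we let a group of bounded size shuffle $r$ fixed lists of alternatives. A shuffle is a walk in $\mathbb{Z}^r$, and when $r$ is large two random walks that share a step rarely share another. This makes almost all companions new, but it does not bring every pair together. Second, we use linear algebra to split a large population into such groups, round after round, so that almost every pair is brought together with little repetition. The few remaining pairs are handled directly. Third, we sequence the rounds so that regrouping costs few alternatives.

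The conclusion about greedy representations does not depend on ties or zeros in the data. For each of the finitely many enumerations, $g$ is continuous in $q$. Fix $\eta>0$ and take any distribution close enough to the representation in part (1), for instance one with full support. For the data it induces, the sharp upper bound on the probability of $E$ exceeds $1-\eta$, while every greedy value is below $1/M+\eta$.

One could try to repair the procedure by letting it subtract smaller amounts, say multiples of $1/(jM)$. Our last result determines, up to constants, the best that any such method can guarantee. It holds for every $n$.

\begin{theorem}
Let $n$ and $j$ be positive integers.
\begin{enumerate}
\item If $P$ is rationalizable with denominator $M$ and $w$ is a counterfactual, some $jM$-agent representation $\nu$ satisfies $w\cdot\nu\geq V(P,w)/(12\,n^{1/j})$.
\item There are an integer $M\geq n^{1/j}/20$, a rationalizable $P$ on $n$ alternatives with denominator $M$, and an event that has probability one under some representation and at most $1/M$ under every $jM$-agent representation.
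\end{enumerate}
\end{theorem}

Thus a loss that stays bounded as $n$ grows can be guaranteed exactly when $j$ is at least of order $\log n$.

\section{Discussion}

Greedy representations give the right answer for any single preference. Putting that preference first in the enumeration yields its largest possible weight. We have shown that for sets of preferences the error can be, asymptotically, as large as the elementary guarantee permits. The contrast carries over to finite populations. Every rationalizable $P$ with denominator $M$ has an $M$-agent representation, so knowing that there are $M$ agents adds nothing to a test of the model. Yet the same knowledge can reduce an upper bound from all of the agents to just one.

Every extreme representation can be recovered if lexicographic maximization is replaced by minimization. An extreme representation is the only representation that vanishes outside its support, so it is selected by any enumeration that begins with the orders outside that support. The price is that each step now calls for solving a linear program, in place of reading off a smallest residual.

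We see two directions for further work. First, our data and events are built for the purpose. We do not know how large the loss can be for logit data, or for events that concern choices from a few menus. Second, the proof of Theorem 3 needs $n$ to be very large relative to $1/\varepsilon$, although Theorem 4 gives $\gamma(n)\geq n/20$ for all $n$. The order of growth of $n-\gamma(n)$ remains open.

\appendix
\section{Omitted Proofs}

We first record two facts about the procedure, which can be run on any flow.

\begin{claim}
(a) Run on any flow, the procedure ends with all residuals equal to zero. (b) Suppose the support of a representation $\nu$ can be enumerated so that each order uses an edge used by no later order of the support. Then $\nu$ is greedy.
\end{claim}

\begin{proof}
(a) The residuals form a flow at every step, and at the end every path contains an edge with residual zero. A non-zero flow is positive along some path, as we see by following a positive edge forward and backward. So the final flow is zero.

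(b) Begin the enumeration of $\Pi$ with the given one. Suppose $g$ agrees with $\nu$ before the order $\pi$ of the support. By \eqref{eq:fal}, the residual of an edge is the $\nu$-weight of the unprocessed orders that use it. This is at least $\nu(\pi)$ on every edge of $\pi$, with equality on one of them. Hence $g(\pi)=\nu(\pi)$. Once the support has been processed, all residuals are zero.
\end{proof}

\subsection{Proof of Theorem 1}
If $n\leq 3$, each order uses an edge that no other order uses, and Claim 1(b) applies.

Let $n=4$. Group the orders by the set of their top two alternatives. Each group is a two-by-two table, with rows indexed by the ranking of the top pair and columns by the ranking of the bottom pair. Each row is the set of users of a level 2 edge, and each column is the set of users of a level 3 edge. The equations \eqref{eq:fal} at levels 1 and 4 are sums of those at levels 2 and 3. So \eqref{eq:fal} just fixes the margins of each table.

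An extreme representation has a zero in each table, since otherwise we could move weight between the two diagonals in either direction. If the zero is in cell $(1,1)$, enumerate the other cells as $(1,2),(2,1),(2,2)$, omitting those with zero weight. The edges of row 1, column 1, and row 2, respectively, are used by no later order of the support. Doing this table by table, Claim 1(b) shows that the representation is greedy.

Next consider Example 1. The edges of $\pi(i,j,s,t)$ at levels 2, 3, and 4 correspond to $(i,s)$, $(i,j)$, and $(j,t)$. Each of these $18$ edges has weight $1/6$, and the equations at levels 1 and 5 are sums of theirs. So $P$ has denominator $6$. Only the $24$ listed orders use a level 3 edge of positive weight. The representations are therefore the non-negative weights on these orders that give each of the $18$ edges total weight $1/6$.

A $6$-agent representation selects one pair $(s_{ij},t_{ij})$ for each $(i,j)$. The two values $s_{ij}$ with a given $i$ must differ, and so must the two values $t_{ij}$ with a given $j$. There are $2^6=64$ such selections. All are greedy by Claim 1(b), using the level 3 edges. So there are exactly $64$ greedy representations.

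Each of the $18$ edges is used by two orders in the support of $\nu_c$, so $\nu_c$ is a representation. Let $\mu$ be a representation that vanishes outside this support, and put
$$y_{ij}=\mu(\pi(i,j,0,c_{ij}))-\mu(\pi(i,j,1,1-c_{ij})).$$
Level 2 gives $\sum_{j\neq i} y_{ij}=0$ for each $i$. Level 4 gives $\sum_{i\neq j}(-1)^{c_{ij}}y_{ij}=0$ for each $j$. Applying these six equations around the cycle $12,13,23,21,31,32,12$ yields $y_{12}=(-1)^{\sum c_{ij}}y_{12}=-y_{12}$. Hence every $y_{ij}$ is zero, and level 3 gives $\mu=\nu_c$. So $\nu_c$ is extreme. There are $32$ choices of $c$, and thus at least $96$ extreme representations in all.

Finally, let $X=X_0\cup Y$, where $X_0$ is the set in Example 1 and $Y$ is an ordered set of $n-5$ further alternatives. For each $S\subseteq Y$ and each of the $24$ orders $\pi$, form the order that lists $S$ increasingly, then $\pi$, then $Y\setminus S$ increasingly. Let $P$ be induced by the uniform distribution on these orders. Consider an edge of positive weight that lists some $y\in Y$. Either no element of $X_0$ has been listed and $y$ exceeds everything listed before it, or all of $X_0$ has been listed and $y$ is the smallest remaining element. Together with the observation about level 3 edges above, this shows that no other order uses only edges of positive weight.

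An edge that lists an element of $X_0$ determines $S$. The equations for these edges say that, for each $S$, the weights multiplied by $2^{n-5}$ form a representation in Example 1. The equations for the other edges involve only the total weight attached to each $S$, and so they follow. The polytope of representations is thus a product of $2^{n-5}$ scaled copies of the polytope in Example 1, and it has at least $96^{2^{n-5}}$ vertices. Since $P$ has denominator $6\cdot 2^{n-5}$, a greedy representation is a $6$-agent representation in each copy. So there are at most $64^{2^{n-5}}$ greedy representations. \qed

\subsection{Proof of Theorem 2}
Enumerate $\Pi$ so that $w$ is non-increasing, and let $g$ be the output. Let $E$ be an initial segment of the enumeration, and consider the residuals just after $E$ has been processed. Let $C$ be the set of edges of levels $2,\dots,n-1$ with residual zero.

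Every $\pi\in E$ uses an edge with residual zero. If that edge has level 1, then its head has no other incoming edge, so the level 2 edge of $\pi$ also has residual zero. Symmetrically, a zero at level $n$ forces a zero at level $n-1$. Hence every $\pi\in E$ uses an edge of $C$. For any representation $\nu$,
$$\nu(E)\leq\sum_{e\in C}q(e)=\sum_{e\in C}\ \sum_{\pi\in E \text{ using } e}g(\pi)\leq(n-2)\,g(E).$$
Apply this to $E=\{\pi: w(\pi)>t\}$ and integrate over $t\geq 0$ to get $w\cdot\nu\leq(n-2)\,w\cdot g$.

For the second statement, let $K\subseteq\mathbb{R}^\Pi$ be the set of vectors lying coordinatewise below some mixture of greedy representations. This set is closed and convex. If $\nu/(n-2)\notin K$, some $w$ satisfies $w\cdot\nu/(n-2)>\sup_{y\in K}w\cdot y$. Finiteness of the supremum forces $w\geq 0$, which contradicts the first statement. \qed

\subsection{Proof of Theorem 3}
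Logarithms are to base two unless indicated otherwise.

\begin{definition}
A \textbf{$k$-population} is a finite non-empty set $\Omega$ of agents, each endowed with an order on a common set of alternatives, such that the number of agents using any given edge is a multiple of $k$. An edge is \textbf{thin} if exactly $k$ agents use it. Two agents \textbf{meet} if they use a common thin edge.
\end{definition}

Distinct agents may have the same order. Summing over the edges of level 1 shows that $k$ divides $|\Omega|$.

\begin{claim}
Suppose there is a $k$-population of $kM$ agents on at most $n$ alternatives in which any $j+1$ or fewer agents use a common thin edge. Then there are a rationalizable $P$ on $n$ alternatives with denominator $M$ and an event $E$ that has probability one under some extreme representation and at most $1/M$ under every $jM$-agent representation.
\end{claim}

\begin{proof}
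Append any missing alternatives to the end of every order in one fixed sequence. The new edges are used by all agents, so the hypotheses still hold. Let $P$ be induced by a uniformly drawn agent, and let $E$ be the set of the agents' orders. By \eqref{eq:fal}, $P$ has denominator $M$ and thin edges have weight $1/M$. The representations with $\nu(E)=1$ form a non-empty face of the polytope, so one of them is extreme.

View a $jM$-agent representation as a list of $jM$ orders, with repetition allowed. Each thin edge is used by exactly $j$ entries of the list. Any $j+1$ entries belonging to $E$ would use a common thin edge. So at most $j$ entries belong to $E$.
\end{proof}

We will apply Claim 2 with $j=1$. The next claim provides a small population in which meetings are rarely repeated.

\begin{claim}
For every $\delta\in(0,1)$ there are powers of two $k\geq 2$ and $B$, an integer $L$ with $\log B\leq\delta L$, and a $k$-population of $B$ agents on $L$ alternatives in which at least $(1-\delta)kLB/2$ unordered pairs of distinct agents meet.
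\end{claim}

\begin{proof}
Let $k\geq2$, $r\geq 4$, and $R$ be powers of two, and put $\ell=\lceil R^{3/2}\rceil$. In this proof, $o(1)$ refers to $R\to\infty$ with $k$ and $r$ fixed.

\emph{A graph in $\mathbb{Z}^r$.} An arc in direction $i$ joins a point of $\mathbb{Z}^r$ to the point obtained by adding one to its $i$th coordinate. The height of a point is the sum of its coordinates. Let $U$ be the set of points $u$ of height zero with $0\leq u_i<R$ for all $i<r$. For $u\in U$ and $\phi\in\{1,\dots,r\}$, the \emph{lane} $(u,\phi)$ is the path of $\ell$ arcs from $u$ whose $t$th arc has direction $\phi+t$ modulo $r$. After $t$ steps, each coordinate has grown by $\lfloor t/r\rfloor$ or $\lceil t/r\rceil$.

There are $m=rR^{r-1}$ lanes. They have no arcs in common, because an arc of a lane determines $t$, then $\phi$, and then $u$. Let $G$ be their union. At each vertex of height $1,\dots,\ell-1$, the in-degree in $G$ equals the out-degree. Call a point $z$ of height $t\in\{0,\dots,\ell-1\}$ \emph{central} if $1\leq z_i-t/r\leq R-2$ for all $i<r$. For each $\phi$, a central point lies on a lane $(u,\phi)$ with $u\in U$. So all $r$ arcs leaving a central point belong to $G$.

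\emph{Random agents.} At each vertex of $G$ of height $1,\dots,\ell-1$, independently choose a uniformly random bijection from incoming to outgoing arcs. This decomposes $G$ into $m$ paths of length $\ell$. Take $k$ independent decompositions, and let the agents be the resulting $B=km$ paths. Every arc of $G$ is used by exactly $k$ agents.

Fix an arc and two of the decompositions. Beyond this arc, the two paths through it are independent random walks on $G$ that choose an outgoing arc uniformly at each step. Indeed, heights increase, so each step consults a new bijection. We bound the probability that these walks share a later arc.

First consider two independent \emph{free} walks from a common point, each of whose steps is uniform over all $r$ directions. Let $p_s$ be the probability that they are at the same point after $s$ steps. Divide the directions into four classes of equal size. If the walks coincide, they have taken the same number of steps in each class. So $p_s$ is at most the largest atom of the multinomial distribution with $s$ trials and four equally likely outcomes. By Stirling's formula this atom is $O((s+1)^{-3/2})$. Hence $\sum_{s\geq0}p_s\leq C_0$ for a constant $C_0$ that does not depend on $r$. The walks use the same arc at step $s+1$ with probability $p_s/r$. They therefore share some arc with probability at most $C_0/r$.

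Call a lane $(u,\phi)$ \emph{deep} if $R^{4/5}\leq u_i\leq R-R^{4/5}$ for all $i<r$. A share $1-o(1)$ of the lanes are deep. Suppose the fixed arc lies on a deep lane. Couple the two walks on $G$ with two independent free walks, so that each agrees with its free walk for as long as it is at central points. Along a free walk, $z_i-t/r$ is a martingale whose independent increments have variance at most one. To reach a non-central point of height less than $\ell$, one of these martingales must move by more than $R^{4/5}-3$. By Kolmogorov's inequality, the probability that this happens for either walk is at most
$$2r\ell/(R^{4/5}-3)^2=o(1).$$
So with probability at least $1-C_0/r-o(1)$, the fixed arc is the last arc that the two agents share.

A pair of agents has at most one last shared arc. Summing over the arcs of deep lanes and the pairs of decompositions, the expected number of pairs of agents who share an arc is at least
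\begin{equation}\label{eq:pairs}
\binom{k}{2}m\ell\Big(1-\frac{C_0}{r}-o(1)\Big)=\frac{k\ell B}{2}\Big(1-\frac1k\Big)\Big(1-\frac{C_0}{r}-o(1)\Big).
\end{equation}
Fix an outcome with at least this many pairs.

\emph{From paths to orders.} Take $r$ disjoint lists of $rR+\lceil\ell/r\rceil$ alternatives each. The total number of alternatives is $L=(1+o(1))\ell$. For a vertex $z$ of $G$, let $S(z)$ consist of the first $z_i$ entries of list $i$ for each $i<r$, together with the first $z_r+rR$ entries of list $r$. All of these counts lie between zero and the length of a list. The map $S$ is injective, and moving along an arc adds one alternative.

Fix a reference order on the $L$ alternatives. An agent whose path starts at $u$ first lists $S(u)$ in the reference order. She then lists the alternatives added along her path, and finally lists the rest in the reference order. Her edges at levels $rR+1,\dots,rR+\ell$ correspond one-to-one to her arcs, and they are thin. Her earlier edges depend only on her first vertex, and her later edges depend only on her last vertex. The number of agents with a given first vertex, or a given last vertex, is a multiple of $k$. So this is a $k$-population, and agents who share an arc meet.

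Choose $k$ and $r$ with $(1-1/k)(1-C_0/r)>1-\delta$. Since $L/\ell\to1$ and $\log B=O(\log R)$, the claim follows from \eqref{eq:pairs} once $R$ is large.
\end{proof}

Now fix $\varepsilon$, and choose $\delta$ so small that
\begin{equation}\label{eq:delta}
\frac{1+2\delta}{1-\delta}\Big(1-\frac{\varepsilon}{2}\Big)<1.
\end{equation}
Fix the population given by Claim 3. We call its agents \textbf{roles} and identify them with the elements of a field $F$ of order $B$. Let $p$ be the share of the $d=\binom B2$ pairs of roles that meet. Then
\begin{equation}\label{eq:p}
p\,(B-1)\geq(1-\delta)kL .
\end{equation}
Let $Q>d^2$ be a prime and let $Z=\mathbb{F}_Q^{\,d}$, with coordinates indexed by the two-element subsets of $F$. A \textbf{template} $(\tau,c)$ consists of a permutation $\tau$ of $F$ and vectors $c_i\in Z$ for $i\in F$.

\begin{claim}
There is a list of $J\leq(1/p+B!/Q)\,|Z|$ templates with the following property. For all distinct $i,i'\in F$ and all $z\in Z$, the list contains a template for which the roles $\tau(i)$ and $\tau(i')$ meet and $c_i-c_{i'}=z$.
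\end{claim}

\begin{proof}
We first find $d\times(d-1)$ matrices $T_i$ over $\mathbb{F}_Q$, for $i\in F$, such that the image of $T_i-T_{i'}$ is the hyperplane $\{z: z_{\{i,i'\}}=0\}$ whenever $i\neq i'$. Treat the entries as distinct indeterminates, except that row $\{i,i'\}$ of $T_i$ is identified with row $\{i,i'\}$ of $T_{i'}$. Then that row of $T_i-T_{i'}$ is zero. In the remaining square matrix, each entry is a difference of two indeterminates and no indeterminate appears twice. Its determinant is therefore a non-zero polynomial of degree $d-1$. The product of these $d$ determinants is non-zero and has degree less than $Q$. It thus takes a non-zero value at some point over $\mathbb{F}_Q$, and this point gives the matrices.

Say that a permutation $\tau$ \emph{serves} $\{i,i'\}$ if $\tau(i)$ and $\tau(i')$ meet. Each pair is served by exactly $p\,B!$ permutations. Form a list in which every permutation appears $\lceil Q/(p\,B!)\rceil$ times. It has at most $Q/p+B!$ entries, and each pair is served by at least $Q$ entries. For each pair, choose a map from the entries that serve it onto $\mathbb{F}_Q$.

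Order $F$ arbitrarily. For each entry $\tau$, define vectors $b_i\in Z$ as follows. If $i<i'$ and the entry serves $\{i,i'\}$, then coordinate $\{i,i'\}$ of $b_i$ is the value of that pair's map at the entry. All other coordinates are zero. For each entry and each $v\in\mathbb{F}_Q^{\,d-1}$, include the template with permutation $\tau$ and $c_i=b_i+T_iv$. This gives at most $(Q/p+B!)Q^{d-1}$ templates.

By symmetry it is enough to check the property for $i<i'$. Choose an entry that serves $\{i,i'\}$ and is mapped to $z_{\{i,i'\}}$. Then coordinate $\{i,i'\}$ of $z-(b_i-b_{i'})$ is zero. So this vector equals $(T_i-T_{i'})v$ for some $v$, as required.
\end{proof}

We build the orders of a large set $\Omega$ of agents from the top down, using three operations.
\begin{enumerate}
\item To \textbf{open} a bit $f:\Omega\to\{0,1\}$, take two new alternatives $x^0$ and $x^1$. Each agent $\omega$ lists $x^{f(\omega)}$.
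\item To \textbf{close} an open bit, each agent lists the other alternative of that pair.
\item To \textbf{play} an assignment $\rho:\Omega\to F$, take a new copy of the $L$ alternatives of Claim 3. Each agent $\omega$ lists them in the order of the role $\rho(\omega)$.
\end{enumerate}
A \textbf{cell} is a maximal set of agents who agree on all currently open bits.

\begin{claim}
Consider a sequence of operations in which every opened bit is eventually closed, the size of every cell is always a multiple of $k$, and every played assignment maps each current cell bijectively onto $F$. The result is a $k$-population. If a cell has size $k$ just after an opening, its members use a common thin edge. If two agents are in the same cell during a play and their roles meet, then the two agents meet.
\end{claim}

\begin{proof}
Between operations, two agents have listed the same set exactly when they are in the same cell. So the users of an edge created by an opening form a cell just after that opening. The users of an edge created by a closing form a cell just before that closing. During a play, two agents use the same edge exactly when they are in the same cell and their roles use the same edge. Each such edge therefore has as many users as the corresponding edge in Claim 3. All three conclusions follow.
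\end{proof}

We will also use a Gray code, that is, an enumeration of a finite product set in which consecutive elements differ in one coordinate. One is obtained inductively by taking the values of the first coordinate in turn and traversing the other coordinates alternately forward and backward.

\emph{The agents.} From now on $k$, $B$, $L$, $p$, and $d$ are constants, and $n\to\infty$. Put $D=\lfloor\frac23\log_B n\rfloor$, and let $Q$ be the largest prime with $B^DQ^d\leq(1-\varepsilon/2)kn$. Then $Q\to\infty$ and $|Z|=O(n^{1/3})$. Let
$$\Omega=F^D\times Z,\qquad M=|\Omega|/k .$$
Here $M$ is an integer because $k$ divides $B$. The ratio of consecutive primes tends to one, so $M=(1-\varepsilon/2-o(1))n$. In particular, $M\geq(1-\varepsilon)n$ for large $n$. We write an agent as $(y,z)$, with $y=(y_1,\dots,y_D)$.

\emph{Agents with different $y$.} For $a\in\{1,\dots,D\}$, a template $(\tau,c)$ from Claim 4, and $s=(s_{a+1},\dots,s_D)\in F^{D-a}$, give agent $(y,z)$ the label
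$$\big(y_1,\dots,y_{a-1};\ \ y_{a+1}-y_as_{a+1},\dots,y_D-y_as_D;\ \ z-c_{y_a}\big)$$
and the role $\tau(y_a)$. Each label is held by exactly $B$ agents, one for each value of $y_a$, and these agents have distinct roles. Encode each component of the label separately in binary. A component in $F$ takes $\log B$ bits, and the whole label takes $O(\log n)$ bits.

For each $a$ and each template, we carry out one \emph{block} of operations. Enumerate $F^{D-a}$ by a Gray code. Open all bits of the label for the first $s$, and play the assignment of roles. In passing to the next $s$, only one component of the label changes. Close the $\log B$ bits of the old component, then open those of the new one, and play again. After the last $s$, close all bits. At every moment, the open bits are among the bits of the label for a single $s$. So every cell is a union of sets of $B$ agents with a common label, and the hypotheses of Claim 5 hold.

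Take agents $(y,z)$ and $(y',z')$ with $y\neq y'$. Let $a$ be the first coordinate in which $y$ and $y'$ differ, and put $i=y_a$ and $i'=y'_a$. By Claim 4, there is a template for which $\tau(i)$ and $\tau(i')$ meet and $c_i-c_{i'}=z-z'$. Set $s_b=(y_b-y'_b)/(i-i')$ for $b>a$. In the corresponding play the two agents have the same label and their roles meet. So the two agents meet.

\emph{Agents with the same $y$.} For each pair of distinct $z,z'\in Z$, partition $\Omega$ into classes of size $k$ so that $(y,z)$ and $(y,z')$ are in the same class for every $y$. This is possible because $k$ is even and divides $B$: group these $B^D$ pairs $k/2$ at a time, and group the other $B^D(|Z|-2)$ agents $k$ at a time. Number the classes, open the $O(\log n)$ binary digits of the class number, and then close them. All cells are unions of classes, and after the last opening they are the classes themselves. By Claim 5, $(y,z)$ and $(y,z')$ meet.

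\emph{Counting alternatives.} We have built a $k$-population in which any two agents meet. By Claim 4 and \eqref{eq:p}, the number of plays is
$$J\sum_{a=1}^D B^{D-a}\leq\frac{JB^D}{B-1}\leq\frac{(1+o(1))\,|\Omega|}{p\,(B-1)}\leq\frac{(1+o(1))\,M}{(1-\delta)L}.$$
A play, together with any change of label that follows it within its block, takes at most $L+2\log B\leq(1+2\delta)L$ new alternatives. Opening the first label in each of the $DJ$ blocks takes $O(n^{1/3}\log^2n)$ alternatives in total. Agents with the same $y$ take $O(|Z|^2\log n)=O(n^{2/3}\log n)$. The number of alternatives is therefore at most
$$\frac{1+2\delta}{1-\delta}\,M+o(n).$$
By \eqref{eq:delta}, this is less than $n$ when $n$ is large. Claim 2 with $j=1$ completes the proof. \qed

\subsection{Proof of Theorem 4}
We begin with part (1). Let the representation $\nu^*$ attain $V(P,w)$, and put $\alpha=(2n)^{-1/j}/3$. Give each edge the capacity $c(e)=jMq(e)$. This is an integer, and it is at least $j$ when it is positive. Independently for each $\pi$, draw a Poisson number $N_\pi$ of agents with order $\pi$, with mean $\alpha jM\nu^*(\pi)$. By \eqref{eq:fal}, the number $Y_e$ of agents who use $e$ is Poisson with mean $\alpha c(e)$. If $c=c(e)>0$, then
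$$\Pr(Y_e\geq c)\leq\mathbb{E}\binom{Y_e}{c}=\frac{(\alpha c)^c}{c!}\leq(3\alpha)^c\leq(3\alpha)^j=\frac1{2n}.$$

Discard every agent who uses an edge with $Y_e>c(e)$. A Poisson variable $N$ satisfies $\mathbb{E}[Nf(N)]=\mathbb{E}[N]\,\mathbb{E}[f(N+1)]$. So for $\pi$ in the support of $\nu^*$, the expected number of remaining agents with order $\pi$ is
$$\mathbb{E}[N_\pi]\cdot\Pr\big(Y_e<c(e)\text{ for all $n$ edges $e$ of }\pi\big)\geq\tfrac12\,\alpha jM\nu^*(\pi).$$
Hence, in some outcome, the sum of $w$ over the remaining agents is at least $\alpha jM\,V(P,w)/2$. These agents respect all capacities, so the unused capacities form an integer flow. By Claim 1(a), the greedy procedure decomposes this flow into paths with integer weights. Add the corresponding agents and give each agent weight $1/(jM)$. The result satisfies \eqref{eq:fal}, so it is a $jM$-agent representation. Since $w\geq0$, its value is at least
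$$\frac{\alpha}{2}\,V(P,w)\geq\frac{V(P,w)}{12\,n^{1/j}}.$$

We now prove part (2). If $n<10\cdot2^j$, then $n^{1/j}<20$. In this case take $M=1$, $E=\Pi$, and the data induced by a single order. Otherwise, let $M=2^m$ be the largest power of two with $10M^j\leq n$. Then $m\geq1$ and $M>(n/10)^{1/j}/2\geq n^{1/j}/20$. Put $\Omega=\mathbb{F}_2^{\,m+j}$ and $k=2^j$.

Each $j$-dimensional subspace of $\Omega$ has a unique basis in reduced row echelon form. If its pivot positions are $a_1<\dots<a_j$, the subspace is the common kernel of the $m$ independent linear forms
$$y\mapsto y_b+\sum_{i:\,a_i<b}s_{ib}\,y_{a_i},\qquad b\notin\{a_1,\dots,a_j\},$$
where the $s_{ib}\in\mathbb{F}_2$ are the free entries of the basis. For each set of pivot positions, enumerate the values of the free entries by a Gray code. Open the $m$ forms for the first value. Each later value changes one form, so close the old form and then open the new one. After the last value, close all forms.

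At most $m$ linear forms are ever open, so the size of every cell is a multiple of $k$. For each $j$-dimensional subspace, there is an opening after which the cells are its cosets. Any $j+1$ or fewer agents lie in a coset of some $j$-dimensional subspace. No plays occur, so Claim 5 applies with the present $k$. We obtain a $k$-population of $kM$ agents in which any $j+1$ or fewer use a common thin edge.

The number of openings is at most $m\binom{m+j}{j}$ plus the number of $j$-dimensional subspaces. These two terms satisfy
$$m\binom{m+j}{j}\leq m(m+1)^j\leq m(m+1)2^{m(j-1)}\leq\tfrac32M^j$$
and
$$\prod_{i=1}^j\frac{2^{m+i}-1}{2^i-1}\leq M^j\prod_{i\geq1}(1-2^{-i})^{-1}<\tfrac72M^j .$$
Each opening takes two new alternatives, so we use at most $10M^j\leq n$ of them. Claim 2 completes the proof. \qed

\end{document}
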